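\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage}
\allowdisplaybreaks[4]
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf An Efficiency Threshold near $p=n^2$ for Rank-based Tests
in High Dimensional Mean Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one dimension, a suitable rank test is asymptotically at least as powerful as the $t$-test, whatever the error distribution. We ask whether coordinatewise ranks give the same protection when the dimension $p$ grows with the sample size $n$, and show that the answer changes near $p=n^2$. For symmetric errors whose correlation matrix satisfies $\tr\mathbf R^4=O(p)$, and for dense local alternatives with randomly placed signals, we construct a signed-rank test with finite sample level whose asymptotic power is at least that of the sum-type test based on sample means. If the marginals come from a given finite list of log-concave densities, this holds up to $p=n^2/(\log n)^{20}$ with no further condition on the dependence. For unknown marginal densities of bounded variation with more than two moments, it holds up to $p=n^{2-\gamma}$, for any $\gamma>0$, under a bound on nonlinear dependence that the multivariate $t$ distribution satisfies. Conversely, if $p/n^2\to\infty$, every valid test based on coordinatewise signed ranks has trivial power against some alternatives that the mean-based test detects with probability tending to one. This happens even for uncorrelated coordinates with three given log-concave marginals. Both results extend to two samples of equal size.
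\end{abstract}

\noindent{\it Keywords:} Chernoff--Savage bound, High dimensional test, Minimax lower bound, Rank-based test.

\section{Introduction}

Tests for a mean vector with more coordinates than observations are now routine in genetics, economics and other fields. Against dense alternatives, the standard procedures are the sum-type tests of Bai and Saranadasa (1996), Srivastava and Du (2008) and Chen and Qin (2010). Against sparse alternatives one uses max-type tests (Cai et al., 2014), and the two types can be combined (Feng et al., 2022). All of them are built from sample means and lose power under heavy tails. Ouyang et al.\ (2022) therefore summed squared Wilcoxon statistics over the coordinates, and Zhang and Feng (2024) combined this sum with the largest Wilcoxon statistic. In the simulations of the latter paper, ranks gain much under the multivariate $t$ distribution and lose little under the normal.

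In one dimension this pattern is backed by theorems. The efficiency of the Wilcoxon test relative to the $t$-test is never below $0.864$ (Hodges and Lehmann, 1956), and that of the normal scores test is never below one (Chernoff and Savage, 1958). In fixed dimension, Bickel (1965) showed that coordinatewise rank analogues of Hotelling's test can be very inefficient. Lower bounds were recovered with other notions of rank, by Hallin and Paindaveine (2002) for elliptical distributions and by Deb et al.\ (2021) for elliptical and independent component distributions. In high dimensions, efficiencies of spatial sign and spatial rank tests are known in particular models; see Wang et al.\ (2015), Chakraborty and Chaudhuri (2017) and Feng (2026). Stoepker et al.\ (2023) quantified the loss of a rank-based test against sparse signals under independence. These results leave open whether any test based on coordinatewise ranks can be guaranteed to match the mean-based test when the coordinates are many and dependent.

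The difficulty is that a nonlinear score can turn uncorrelated coordinates into strongly correlated ones. For example, there are errors with normal marginals and identity covariance for which the sum of squared Wilcoxon statistics needs $\|\bm\mu\|^2$ of order $p/n$, while the mean-based test needs only $\sqrt p/n$. A score that avoids this loss always exists, namely the quantile function of the coordinate. Ranks, however, do not reveal the marginal distributions. A rank test has to find suitable scores for all $p$ coordinates from their dependence alone, using $n$ observations.

We determine, up to a logarithmic factor, the dimension at which this becomes impossible. First, we construct a rank test that learns its scores. Its asymptotic power is at least that of the mean-based sum-type test, with no loss in the constant, when $\tr\mathbf R^4=O(p)$ and the dense local signal is randomly placed. If the marginals are identical, a variant of the test allows any placement. The range of $p$ depends on what is assumed about the errors (Theorem \ref{th2}). It is $n^2/(\log n)^{20}$ for a given finite list of log-concave marginals and $n^{4/3-\gamma}$ for unknown log-concave marginals, in both cases with no other restriction on the dependence. It is $n^{2-\gamma}$ for unknown heavy-tailed densities of bounded variation with more than two moments, under moderate dependence. Second, we prove that no rank test has such a guarantee, even with a smaller constant, once $p/n^2\to\infty$ (Theorem \ref{th3}). The loss in squared signal size is then at least of order $\min\{n^{1/2},(p/n^2)^{1/4}\}$.

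Several ingredients come from earlier work. Our bound on the response of a score to a shift is an entropy form of the Jensen argument of Gastwirth and Wolff (1968). The scores are learned by a multiplicative update in the style of Kivinen and Warmuth (1997). Calibration of sum-type statistics by sign changes was studied by Wang and Xu (2019), and the lower bound uses the method of mixtures (Ingster and Suslina, 2003). The new parts are the proof that $p$ scores can be learned from about $\sqrt p$ observations, and a construction that hides a shift inside dependence that only nonlinear scores can see.

Section 2 defines the tests and states the results for one and two samples. Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

\section{High dimensional mean test}

Throughout, $p=p_n\to\infty$ and $\alpha\in(0,1)$ is fixed. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $z_\alpha=\Phi^{-1}(1-\alpha)$.

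\subsection{One sample test}

Let $\bm X_i=\bm\mu+\bm\eps_i$, $i=1,\dots,n$. The $\bm\eps_i$ are independent copies of a vector $\bm\eps\sim F$ that has the same law as $-\bm\eps$. Its coordinates have distribution functions $F_j$ and densities $f_j$. We test
\begin{equation}
H_0:\bm\mu=0\quad\text{versus}\quad H_1:\bm\mu\ne0 .
\end{equation}
A \emph{rank test} is a possibly randomized test that uses only the signs of the $X_{ij}$ and the ranks of $|X_{ij}|$ among $|X_{1j}|,\dots,|X_{nj}|$. It may use this $n\times p$ array in any way.

Rank tests are unchanged by rescaling the coordinates. When variances exist we may therefore take them to be one, and we write $\mathbf R=\Cov(\bm\eps)$. Our benchmark is
\begin{equation}\label{bench}
\beta_{mean}=\Phi\Big(-z_\alpha+\frac{n\|\bm\mu\|^2}{\sqrt{2\tr\mathbf R^2}}\Big),
\end{equation}
the asymptotic power of the test of Srivastava and Du (2008) under their conditions.

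Let $\Lambda$ and $\lambda$ be the standard logistic distribution function and density, and let $V\sim\Lambda$. Put $V_j=\logit F_j(\eps_j)$, which also has law $\Lambda$. With $\Ent(f)=-\int f\log f$, define
\[
c_j=\exp\{\Ent(f_j)-2\},\qquad
H_j(v)=\{F_j^{-1}(\Lambda(v))-F_j^{-1}(1/2)\}/c_j ,
\]
where $F_j^{-1}$ is the average of the left and right inverses. We call $H_j$ the \emph{shape} of $f_j$. Then $\eps_j=c_jH_j(V_j)$. Since $\Ent(\lambda)=2$, we also have $E\log H_j'(V)=0$.

A \emph{score} is an odd, nondecreasing, Lipschitz function $h$ with $E\log h'(V)\ge0$. Our test starts from a finite set $\mathcal D$ of scores, which may depend on $n$. Let $d$ be its size and $L\ge1$ its largest Lipschitz constant. Set
\[
K=\log n,\quad \eta=K^{-2},\quad \tau=\frac{\log p}{\sqrt p},\quad
n_0=\Big\lfloor \frac nK\Big\rfloor,\quad J=\lceil K^4\log(2d)\rceil,\quad m=\Big\lfloor \frac{n_0}{6J}\Big\rfloor .
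\]
The test is defined as soon as $m\ge1$ and $n-2n_0\ge2$.

\medskip\noindent\emph{Step 1: ranks.} Using the first $n_0$ observations, let
\[
\tilde U_j(x)=\frac{1+\#\{i\le n_0:X_{ij}\le x\}}{n_0+2},\qquad
\hat U_j(x)=\frac{1+\tilde U_j(x)-\tilde U_j(-x)}2 .
\]
Put $\tilde V_j=\logit\tilde U_j$ and $\hat V_j=\logit\hat U_j$. Both are nondecreasing and bounded by $K$, and $\hat V_j$ is odd.

\medskip\noindent\emph{Step 2: learning the scores.} From the next $n_0$ observations form $3J$ disjoint batches of $m$ pairs. A pair $(\bm X,\bm X')$ gives the vector $\bm\xi$ with entries
\[
\xi_{jh}=\{h(\tilde V_j(X_j))-h(\tilde V_j(X_j'))\}/\sqrt2,\qquad j\le p,\ h\in\mathcal D .
\]
Start with weights $w^0_{jh}=1/(nd)$. In round $t=0,\dots,J-1$, let $\hat\Gamma_1,\hat\Gamma_2,\hat\Gamma_3$ be the averages of $\bm\xi\bm\xi^\top$ over three new batches. With $D=\mathrm{diag}(w^t)$, let $\hat\ell^t$ be the diagonal of
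$\hat\Gamma_1D\hat\Gamma_2+\tau\hat\Gamma_1D\hat\Gamma_3D\hat\Gamma_2$. Writing $W_j^t=\sum_hw_{jh}^t$, update
\begin{equation}\label{update}
w^{t+1}_{jh}=w^t_{jh}\,\frac{1+\eta\, g(W_j^t)}{1+\eta\,(\hat\ell^t_{jh})_+},
\qquad g(W)=\Big(\frac1{W+1/K}-\frac1K\Big)_+ .
\end{equation}
The denominator shrinks a score that is correlated with the other scores in use. The numerator prevents a coordinate from being abandoned. The output is $\bar w=J^{-1}\sum_{t<J}w^t$. In the \emph{pooled} version of the test, $\hat\ell^t_{jh}$ is first replaced by its average over $j$.

\medskip\noindent\emph{Step 3: testing.} For each of the last $N=n-2n_0$ observations let
$\bm Z_i=\big(\bar w_{jh}^{1/2}h(\hat V_j(X_{ij}))\big)_{j,h}$, and define
\begin{equation}
T^{(1)}=\sum_{i\ne k}\bm Z_i^\top\bm Z_k .
\end{equation}
Reject $H_0$ if $T^{(1)}$ exceeds the $1-\alpha$ quantile of its $2^N$ values under sign changes of the $\bm Z_i$.

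\medskip
All three steps use signed ranks only. We study the power under the following assumptions.

\begin{assumption}\label{as1}
For a constant $M$, each $f_j$ has total variation at most $M$ and $\Ent(f_j)\le M$.
\end{assumption}

\begin{assumption}\label{as2}
$\sqrt p\,L^4\log(2d)(\log n)^{10}=O(n)$.
\end{assumption}

\begin{assumption}\label{as3}
The vector $\bm\mu$ is independent of the errors, and $(|\mu_1|,\dots,|\mu_p|)$ is a uniformly random permutation of a fixed vector $\bm\theta$ with $\|\bm\theta\|^2=O(\sqrt p/n)$ and $\max_j\theta_j^2=o(\|\bm\theta\|^2)$.
\end{assumption}

Assumption \ref{as1} requires no moments. Assumption \ref{as3} leaves the signs of the $\mu_j$ free. It covers any diverging number of randomly placed signals of equal size, and it covers nonrandom $\bm\mu$ whose entries all have the same absolute value.

\begin{thm}\label{th1}
\begin{itemize}
\item[(i)] Both versions of the test have level at most $\alpha$ for every symmetric $F$.
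\item[(ii)] Let Assumptions \ref{as1}--\ref{as3} hold. Take any $h_1,\dots,h_p\in\mathcal D$, possibly depending on $F$, such that
$\mathbf\Sigma_*=\Cov\{c_1h_1(V_1),\dots,c_ph_p(V_p)\}$ satisfies $\|\mathbf\Sigma_*\|_F=O(\sqrt p)$ and $\|\mathbf\Sigma_*\|=o(\sqrt p/\log p)$. Then the power is at least
\begin{equation}\label{oracle}
\Phi\Big(-z_\alpha+\frac{n\|\bm\mu\|^2}{\sqrt{2\tr\mathbf\Sigma_*^2}}\Big)-o(1).
\end{equation}
\item[(iii)] If moreover $f_1=\dots=f_p$ and $h_1=\dots=h_p$, the pooled test satisfies \eqref{oracle} for every nonrandom $\bm\mu$ with $\|\bm\mu\|^2=O(\sqrt p/n)$, without Assumption \ref{as3}.
\end{itemize}
\end{thm}

If $\mathcal D$ contains the shapes $H_j$, we can take $\mathbf\Sigma_*=\mathbf R$, and \eqref{oracle} becomes \eqref{bench}. Otherwise the shapes must be approximated. The accuracy needed depends on the following index of nonlinear dependence. For $r\ge2$ let
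\[
\kappa_r=p^{-1/2}\sup\big\|\Cov\{e_1(V_1),\dots,e_p(V_p)\}\big\|_F ,
\]
the supremum being over odd functions with $E|e_j(V)|^r\le1$. Every distribution has $1\le\kappa_r\le\sqrt p$.

\begin{thm}\label{th2}
Suppose that the coordinates have unit variance, that $\tr\mathbf R^4=O(p)$, and that Assumptions \ref{as1} and \ref{as3} hold. Fix $\gamma>0$. In each of the following settings there is a choice of $\mathcal D$, depending only on $n$, $p$ and the setting, for which the power is at least $\beta_{mean}-o(1)$.
\begin{itemize}
\item[(i)] Each $f_j$ belongs to a given finite list of log-concave densities, and $p=O(n^2/(\log n)^{20})$.
\item[(ii)] For an integer $k\ge1$, each of $H_j,H_j',\dots,H_j^{(k-1)}$ is $M$-Lipschitz, and $p\le n^{4k/(2k+1)-\gamma}$.
\item[(iii)] For some $r'>r\ge2$ we have $E|\eps_j|^{r'}\le M$ for all $j$, $p\le n^{2-\gamma}$, and $\kappa_r\le n^{c}$ with $c=\gamma(1/r-1/r')/25$.
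\end{itemize}
If the marginals are identical, the pooled test has the same guarantee for every nonrandom $\bm\mu$ with $\|\bm\mu\|^2=O(\sqrt p/n)$.
\end{thm}

In (i) the test is not told which coordinate has which density. Setting (ii) with $k=1$ and a large enough $M$ contains all log-concave marginals. In (i) and (ii) the dependence is restricted only through $\mathbf R$, and the same is true in (iii) when $p\le n^{2c}$.

We now show that the exponent $2$ cannot be improved by any rank test. Let $f^{(1)},f^{(2)},f^{(3)}$ be the unit variance densities of the form $f^{(t)}(x)\propto\cosh(b_tx)^{-t}$. They are log-concave, and $f^{(2)}$ is logistic. Let $\mathcal P(\bar\kappa)$ be the class of symmetric laws on $\mathbb R^p$ whose marginals are among these three and which satisfy
\[
\mathbf R=\mathbf I_p,\qquad E(\bm\eps_1^\top\bm\eps_2)^4\le4p^2,\qquad \kappa_2\le\bar\kappa .
\]

\begin{thm}\label{th3}
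Let $\Delta_n$ be bounded away from zero, with
\begin{equation}\label{range}
\Delta_n=o\big(\min\{n^{1/2},(p/n^2)^{1/4}\}\big),
\end{equation}
and let $\bar\kappa_n/\Delta_n\to\infty$. Define $\theta>0$ by $np\theta^2/\sqrt{2p}=\Delta_n$.
\begin{itemize}
\item[(i)] The test that rejects when $\sum_{i\ne k}\bm X_i^\top\bm X_k>z_\alpha n\sqrt{2p}$ has size $\alpha+o(1)$ and power $\Phi(-z_\alpha+\Delta_n)+o(1)$, uniformly over $F\in\mathcal P(\bar\kappa_n)$ and $\bm\mu\in\{-\theta,\theta\}^p$.
\item[(ii)] Every rank test with size at most $\alpha+o(1)$ over $\mathcal P(\bar\kappa_n)$ has power at most $\alpha+o(1)$ for some $F\in\mathcal P(\bar\kappa_n)$ and some $\bm\mu\in\{-\theta,\theta\}^p$.
\end{itemize}
\end{thm}

Theorems \ref{th2}(i) and \ref{th3} apply to the same laws and the same alternatives. Take $\Delta_n=\Delta$ fixed and any $\bar\kappa_n\to\infty$. The best worst-case power of a level $\alpha$ rank test is then
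\[
\begin{cases}
\text{at least }\Phi(-z_\alpha+\Delta)-o(1), & \text{if } p=O(n^2/(\log n)^{20}),\\
\alpha+o(1), & \text{if } p/n^2\to\infty .
\end{cases}
\]
Since $\bar\kappa_n$ may grow arbitrarily slowly, the exponent $2$ in Theorem \ref{th2}(iii) is also the best possible. Whenever $p/n^2\to\infty$, condition \eqref{range} allows $\Delta_n\to\infty$, and then the power of the mean-based test tends to one.

\subsection{Two sample test}

Now let $\bm X_i=\bm\mu_1+\bm\eps_i$ and $\bm Y_i=\bm\mu_2+\bm\eps_i'$, $i=1,\dots,n$, with all errors independent and distributed as $F$. We test $H_0:\bm\mu=0$, where $\bm\mu=\bm\mu_1-\bm\mu_2$. A rank test now uses only the coordinatewise ranks in the pooled sample.

Apply Steps 1 and 2 to the $\bm X$ sample. In Step 3 use
\[
\bm Z_i=\big(\bar w_{jh}^{1/2}\{h(\tilde V_j(X_{ij}))-h(\tilde V_j(Y_{ij}))\}/\sqrt2\big)_{j,h},
\]
and call the resulting statistic $T^{(2)}$. Symmetry of $F$ is no longer needed. When it is not assumed, scores are required to satisfy $h(0)=0$ in place of being odd, and the supremum defining $\kappa_r$ is not restricted to odd functions.

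\begin{thm}\label{th4}
\begin{itemize}
\item[(i)] The test based on $T^{(2)}$ has level at most $\alpha$ for every $F$. The power bounds in Theorems \ref{th1} and \ref{th2} hold for it, under the same assumptions, with $n\|\bm\mu\|^2$ replaced by $n\|\bm\mu\|^2/2$.
\item[(ii)] Theorem \ref{th3}(ii) holds for two sample rank tests, with $\theta$ defined by $np\theta^2/(2\sqrt{2p})=\Delta_n$.
\end{itemize}
\end{thm}

\section{Examples}

The examples concern the one sample problem.

\medskip\noindent\emph{(1) Failure of the Wilcoxon sum.} Let $\phi$ be the standard normal density. Since $x$ and $2\Phi(x)-1$ are linearly independent, there is an odd function $\psi$ with $|\psi|\le1$, $\int x\psi\phi=0$ and $b=\sqrt3\int(2\Phi-1)\psi\phi\ne0$. Give observation $i$ a random sign $\sigma_i$. Given $\sigma_i$, let its errors be independent with density $\phi(1+\sigma_i\psi)$. The marginals are standard normal and $\mathbf R=\mathbf I_p$.

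Let $S_j$ be the standardized signed-rank statistic of coordinate $j$, and let $P_j=\sqrt{3/n}\sum_i\{2\Phi(\eps_{ij})-1\}$. The Hoeffding decomposition gives $E(S_j-P_j)^2\le C(1/n+|\mu_j|+n\mu_j^2)$. Given the signs, the $P_j$ are independent, with mean $bn^{-1/2}\sum_i\sigma_i$, variance $1-b^2$ and bounded fourth central moments. Hence $p^{-1}\sum_jS_j^2$ converges in law to $1-b^2+b^2\chi_1^2$ whenever $n\|\bm\mu\|^2=o(p)$. Even with its exact null critical value, this statistic has limiting power $\alpha$ against all such alternatives, whereas $\beta_{mean}\to1$ as soon as $n\|\bm\mu\|^2/\sqrt p\to\infty$. This distribution violates the mixing assumption of Ouyang et al.\ (2022), but it is covered by Theorem \ref{th2}(i) and (ii).

\medskip\noindent\emph{(2) Scale mixtures and mixing sequences.} Let $\bm\eps=s\bm G$ with $\bm G\sim N(0,\mathbf R)$ and $s>0$ independent of $\bm G$. Given $s$, an odd function of $\eps_j$ is a centered function of $G_j$. Gebelein's inequality and the Cauchy--Schwarz inequality give $\kappa_2\le\|\mathbf R\|_F/\sqrt p$. So Theorem \ref{th2}(iii) covers the normal and $t_3$ distributions with AR(1) correlation that Zhang and Feng (2024) simulated. If the coordinates form a strongly mixing sequence with coefficients $\alpha(k)$ and $\sum_k\alpha(k)^{1-2/r}$ is bounded, then $\kappa_r$ is bounded by Davydov's inequality.

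\medskip\noindent\emph{(3) Strict gain.} Let the coordinates be independent with a common unit variance density $f$, and let $\mathcal D$ contain the shape of the normal density. Taking this score in Theorem \ref{th1} gives $\mathbf\Sigma_*=e^{2\Ent(f)}(2\pi e)^{-1}\mathbf I_p$. The factor in front of $\mathbf I_p$ is less than one unless $f$ is normal, so the noncentrality in \eqref{oracle} is then strictly larger than that in \eqref{bench}.

\section{Conclusion}

In the settings of Theorem \ref{th2}, coordinatewise ranks keep the full power of the mean-based sum-type test, in settings (i) and (iii) up to dimensions close to $n^2$. Beyond $n^2$ no rank test can guarantee this.

The positive result is an asymptotic existence result. Its tuning constants are chosen for the proof, and we make no claim about performance at moderate sample sizes. We have not closed the logarithmic gap between the two bounds. We also do not know the largest possible dimension when the marginals are rough or heavy-tailed and the dependence is unrestricted at the same time.

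\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Constants $C$ and $c$ depend only on the constants in the assumptions, and $n$ is taken large.

\subsection*{Appendix A: Proof of Theorem \ref{th1}}

Under $H_0$, given the first $2n_0$ observations, the $\bm Z_i$ are independent and symmetric, because $h\circ\hat V_j$ is odd. This proves (i).

We collect three facts for the rest of the proof. First, Assumption \ref{as1} gives $f_j\le M$, so $c\le c_j\le C$. Assumption \ref{as2} and $\|\bm\mu\|^2=O(\sqrt p/n)$ give
\begin{equation}\label{sizes}
p\le n^2,\qquad \tau\le 2K/\sqrt p,\qquad L^2K^5\big(p^{1/4}n^{-1/2}+\|\bm\mu\|\big)=O(1).
\end{equation}
Second, for random vectors $\bm U,\bm U'$ and for either matrix norm,
\begin{equation}\label{tri}
\|\Cov(\bm U+\bm U')\|^{1/2}\le\|\Cov\bm U\|^{1/2}+\|\Cov\bm U'\|^{1/2},
\qquad \|\Cov\bm U'\|_F\le E\|\bm U'\|^2 .
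\end{equation}
Indeed, the square roots are the Schatten $\infty$- and $4$-norms of the map $\bm a\mapsto\bm a^\top(\bm U-E\bm U)$ into $L^2$. The same holds for matrices of second moments. Third, every score satisfies
\begin{equation}\label{sign}
\Cov\{h(V),\sgn V\}=\int h'\min(\Lambda,1-\Lambda)\ge Eh'(V)\ge e^{E\log h'(V)}\ge1 .
\end{equation}
In particular, $s_*=\|\mathbf\Sigma_*\|_F$ has exact order $\sqrt p$.

Below, $\bm X=\bm\mu+\bm\eps$ is a new observation, and $E'$ denotes expectation given $\bm\mu$ and the first $2n_0$ observations.

\begin{lem}\label{l1}
Given $\bm\mu$,
\[
E\{\tilde V_j(X_j)-V_j\}^2\le CK^3/n_0,\qquad
E\{\hat V_j(X_j)-V_j\}^2\le CK^3(1/n_0+|\mu_j|).
\]
\end{lem}

\begin{proof}
Condition on $u=F_j(\eps_j)$. Put $\bar u=\min(u,1-u)$ and $\rho=1/n_0+|\mu_j|$. The counts in $\tilde U_j(X_j)$ and $\tilde U_j(-X_j)$ are binomial. Their success probabilities are $u$ and $F_j(-\eps_j-2\mu_j)$, and the latter is within $2M|\mu_j|$ of $1-u$. So $\hat u=\hat U_j(X_j)$ has $E(\hat u-u)^2\le C(\rho\bar u+\rho^2)$. Treating the cases $|\hat u-u|\le\bar u/2$ and $|\hat u-u|>\bar u/2$ separately, we get
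\[
|\logit\hat u-\logit u|\le C(K+|\logit u|)\min(1,|\hat u-u|/\bar u).
\]
The second expectation in the lemma is therefore at most
\[
C\int_0^1(K+|\logit u|)^2\min(1,\rho/\bar u)\,du\le CK^3\rho .
\]
The first bound follows in the same way with $\rho=1/n_0$.
\end{proof}

\begin{lem}\label{l2}
With probability tending to one, uniformly in $j$ and $h\in\mathcal D$,
\[
\big|E'h(\hat V_j(\eps_j+\mu_j))-E'h(\hat V_j(\eps_j))\big|\ge(1-o(1))\,|\mu_j|/c_j .
\]
\end{lem}

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality, $p\le n^2$ and the symmetry of $F_j$, with probability tending to one
\[
\max_j\|\hat U_j-F_j\|_\infty\le\max_j\|\tilde U_j-F_j\|_\infty\le C(K/\sqrt n+\|\bm\mu\|)=o(L^{-1}K^{-2}).
\]
Take $\mu_j>0$; the other case is the same. Let $h_0(v)$ be $h$ evaluated at $v$ truncated to $[-2\log K,2\log K]$. Then $\varphi=h_0\circ\logit$ is $4LK^2$-Lipschitz on $[0,1]$. Since $h-h_0$ and $\hat V_j$ are nondecreasing, the difference in the lemma is at least
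\[
\int\varphi(\hat U_j(x))\{f_j(x-\mu_j)-f_j(x)\}\,dx .
\]
We have $\int|f_j(x-y)-f_j(x)|\,dx\le M|y|$. So replacing $\hat U_j$ by $F_j$ changes the integral by $o(\mu_j)$. After this replacement it equals
\[
\int_0^{\mu_j}\!\!\int\varphi'(F_j(x))f_j(x)f_j(x-y)\,dx\,dy
=\mu_j\int\varphi'(F_j)f_j^2+O(LK^2\mu_j^2),
\]
and the remainder is $o(\mu_j)$ by \eqref{sizes}.

Let $G=\log\{h'(V_j)f_j(\eps_j)/\lambda(V_j)\}$ and $\Omega=\{|V_j|\le2\log K\}$. Then $\int\varphi'(F_j)f_j^2=E(e^G;\Omega)$, and
\[
EG\ge-\Ent(f_j)+2=-\log c_j .
\]
Also $G\le\log(4LM)+|V_j|$, $\log L\le K$ and $P(\Omega^c)\le2K^{-2}$, so $E(G;\Omega^c)\le o(1)$. Jensen's inequality on $\Omega$ gives $E(e^G;\Omega)\ge(1-o(1))/c_j$.
\end{proof}

The next lemma is the main step. Condition on the first $n_0$ observations. Then $\bm\xi$ is centered, with entries bounded by $B=\sqrt2LK$. Let $\Gamma$ be its covariance matrix, and put $A(w)=\Gamma^{1/2}\mathrm{diag}(w)\Gamma^{1/2}$. This matrix is linear and monotone in $w$, and it has the same eigenvalues as the covariance matrix of $\mathrm{diag}(w)^{1/2}\bm\xi$. Write $\bar W_j=\sum_h\bar w_{jh}$.

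\begin{lem}\label{l3}
We have $\bar W_j\le2K$ for all $j$, and
\[
\|A(\bar w)\|_F\le\sqrt p+o_P(\sqrt p),\qquad \|A(\bar w)\|=o_P(\sqrt p),\qquad
\frac1p\sum_j\frac{\bar W_j}{c_j^2}\ge\frac{\sqrt p}{s_*}-o_P(1).
\]
\end{lem}

\begin{proof}
We have $g\le K$, $Wg(W)\le1$, and $g(W)=0$ for $W\ge K$. Hence
\begin{equation}\label{growth}
w^{t+1}\le(1+1/K)w^t,\qquad W_j^t\le K+\eta\le2K .
\end{equation}
Write $a=(j,h)$ and $A_t=A(w^t)$. Let $E_t$ be the expectation given the rounds before $t$, and let $\ell^t=E_t\hat\ell^t\ge0$. For every $w$,
\[
\sum_aw_a\ell_a^t=\tr\{A(w)(A_t+\tau A_t^2)\} .
\]
For $w=w^t$ this equals $Q_t=\tr A_t^2+\tau\tr A_t^3$. Since $\tr A_0\le B^2p/n$, we have $Q_0=o(p)$.

Let $w^*_{jh}=c_j^2I(h=h_j)$ and $A_*=A(w^*)$. By Lemma \ref{l1} and \eqref{tri}, in either norm, $\|A_*\|^{1/2}\le\|\mathbf\Sigma_*\|^{1/2}+O_P\{(pL^2K^4/n)^{1/2}\}$. We may therefore work on an event determined by the first $n_0$ observations, of probability tending to one, on which
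\begin{equation}\label{comp}
\sum_aw_a^*\ell_a^t\le\|A_*\|_F\sqrt{Q_t}+\tau\|A_*\|Q_t\le\{s_*+o(\sqrt p)\}\sqrt{Q_t}+o(Q_t).
\end{equation}

\emph{Estimation error.} Fix $t$ and $a$. Let $\bm U=D^{1/2}\bm\xi$, $\Sigma=\Cov\bm U$, $\bm b=E\xi_a\bm U$ and $P=I+\tau\Sigma$. Then $\ell_a=\bm b^\top P\bm b$ and
\[
\hat\ell_a=\hat{\bm b}_1^\top P\hat{\bm b}_2+\tau\hat{\bm b}_1^\top(\hat\Sigma_3-\Sigma)\hat{\bm b}_2,
\]
where the hats denote averages over the three batches. We have $\Cov\hat{\bm b}_1\preceq(B^2/m)\Sigma$. Put $v=(B^2/m)(\|\Sigma\|_F+\tau\|\Sigma\|_F^2)$. The first term has variance at most
\[
2(B^2/m)\|\Sigma P\|\ell_a+(B^2/m)^2\|\Sigma P\|_F^2\le2v\ell_a+v^2 .
\]
The matrix $S=E\hat{\bm b}_1\hat{\bm b}_1^\top$ satisfies $\|S\|\le\ell_a+v$ and $\tau\tr(S\Sigma)\le\ell_a+v$. Also $\|\bm U\|^2\le2KpB^2$. So the second term has second moment at most
\[
\frac{\tau^2}{m}E(\bm U^\top S\bm U)^2\le\frac{2\tau KpB^2}{m}(\ell_a+v)^2\le4\zeta(\ell_a+v)^2,
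\qquad \zeta=\frac{B^2K^2\sqrt p}{m}.
\]
Assumption \ref{as2} gives $\zeta=O(1/K)$. Since $\|\Sigma\|_F^2\le Q_t$, we have $v\le3\zeta(p+Q_t)/(Kp)$. Using $\sqrt{2v\ell_a}\le\sqrt\zeta\,\ell_a+v/\sqrt\zeta$, we obtain
\[
E_t|\hat\ell_a^t-\ell_a^t|\le C\sqrt\zeta\Big(\ell_a^t+\frac{p+Q_t}{Kp}\Big).
\]
Define $e_t=\sum_a(2w_a^t+w_a^*)|\hat\ell_a^t-\ell_a^t|$. By \eqref{growth} and \eqref{comp},
\begin{equation}\label{err}
E_te_t\le C\sqrt\zeta\,(p+Q_t).
\end{equation}
Since $\ell_a^t\ge0$, taking the positive part of $\hat\ell_a^t$ does not increase its error. Let $\bar e$ and $\bar Q$ be the averages of $e_t$ and $Q_t$ over $t<J$.

\emph{The covariance stays small.} The update \eqref{update} can be written as
\[
w_a^{t+1}-w_a^t=\eta\{w_a^tg(W_j^t)-w_a^{t+1}(\hat\ell_a^t)_+\}.
\]
Summing over $a$ and $t$, and using $Wg(W)\le1$, gives
\[
\sum_{t<J}\sum_aw_a^{t+1}\ell_a^t\le Jp+\frac{p}{n\eta}+J\bar e .
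\]
If $0\preceq A\preceq A'$, then $\tr(AA')\ge\tr A^2$ and $\tr(AA'^2)\ge\tr A^3$. The second inequality holds because $(A'^2)_{ii}\ge(A'_{ii})^2\ge A_{ii}^2$ in an eigenbasis of $A$. By \eqref{growth}, $A_{t+1}\preceq(1+1/K)A_t$. Hence $\sum_aw_a^{t+1}\ell_a^t\ge(1+1/K)^{-2}Q_{t+1}$, and so
\[
\bar Q\le(1+o(1))(p+\bar e).
\]
These variables are bounded for each $n$. Taking expectations and using \eqref{err} gives $E\bar Q=O(p)$ and $E\bar e=o(p)$. Thus $\bar e=o_P(p)$ and $\bar Q\le p+o_P(p)$. By convexity,
\[
\tr A(\bar w)^2+\tau\tr A(\bar w)^3\le p+o_P(p).
\]
This gives both norm bounds, because $(p/\tau)^{1/3}=o(\sqrt p)$.

\emph{The weights stay large.} Taking logarithms in \eqref{update} and summing over $t$ gives
\[
\eta\sum_{t<J}\{(1-1/K)g(W_j^t)-(\hat\ell_a^t)_+\}\le\log\frac{w_a^J}{w_a^0}\le\log(2Knd)=o(\eta J).
\]
Multiply by $w_a^*/(\eta J)$ and sum over $a$. By the convexity of $g$, by \eqref{comp}, and by the bounds on $\bar e$ and $\bar Q$,
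\[
\sum_jc_j^2g(\bar W_j)\le s_*\sqrt p+o_P(p).
\]
The same bound then holds for $\sum_jc_j^2/(\bar W_j+1/K)$. The Cauchy--Schwarz inequality gives
$\sum_j(\bar W_j+1/K)/c_j^2\ge p^2/\{s_*\sqrt p+o_P(p)\}$, which implies the last claim.
\end{proof}

\begin{lem}\label{l4}
Let $(\bm Z_i,\bm Z_i^0)$, $i\le N$, be independent and identically distributed, with $N\to\infty$. Let $\bm Z^0$ be symmetric with covariance matrix $\Sigma$, and put $s=\|\Sigma\|_F$. Suppose that
\[
\|\Sigma\|=o(s),\qquad E\|\bm Z-\bm Z^0\|^2=o(s),\qquad \|\bm Z\|^2+\|\bm Z^0\|^2\le b=o(Ns).
\]
Then the test in Step 3 rejects with probability $\Phi\{-z_\alpha+N\|E\bm Z\|^2/(\sqrt2s)\}+o(1)$.
\end{lem}

\begin{proof}
By \eqref{tri}, $E\bm Z\bm Z^\top$ has Frobenius norm $(1+o(1))s$ and operator norm $o(s)$. Let $G$ be the Gram matrix of the $\bm Z_i$, or of the $\bm Z_i^0$, with its diagonal set to zero. Then
\[
EG_{12}^2\sim s^2,\quad EG_{12}^4\le Cb^2s^2,\quad EG_{12}^2G_{13}^2\le Cbs^3,\quad
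EG_{12}G_{23}G_{34}G_{41}=o(s^4).
\]
Hence $\operatorname{Var}\|G\|_F^2$ and $E\tr G^4$ are $o(N^4s^4)$. So $\|G\|_F/(Ns)\to1$ and $\|G\|/\|G\|_F\to0$ in probability.

By de Jong (1987), if $G$ is symmetric with zero diagonal, $\|G\|/\|G\|_F\to0$, and $\bm\sigma$ has independent random signs, then $\bm\sigma^\top G\bm\sigma/(\sqrt2\|G\|_F)$ converges in law to $N(0,1)$. The critical value is therefore $\sqrt2Ns\{z_\alpha+o_P(1)\}$. By the symmetry of $\bm Z^0$, the statistic $T^0=\sum_{i\ne k}\bm Z_i^{0\top}\bm Z_k^0$ satisfies $T^0/(\sqrt2Ns)\to N(0,1)$.

With $\bm\nu=E\bm Z$,
\begin{align*}
\sum_{i\ne k}\bm Z_i^\top\bm Z_k-T^0={}&N(N-1)\|\bm\nu\|^2+2(N-1)\sum_i\bm\nu^\top(\bm Z_i-\bm\nu)\\
&+\sum_{i\ne k}\{(\bm Z_i-\bm\nu)^\top(\bm Z_k-\bm\nu)-\bm Z_i^{0\top}\bm Z_k^0\}.
\end{align*}
The second term has variance $o(N^3\|\bm\nu\|^2s)$, so it is $o_P(N^2\|\bm\nu\|^2+Ns)$. The third is a degenerate U-statistic whose kernel has second moment $o(s^2)$, so it is $o_P(Ns)$. The lemma follows.
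\end{proof}

\subsubsection*{Proof of Theorem \ref{th1} (ii) and (iii)}

Define $\bm Z^0$ as $\bm Z$ with $\hat V_j(X_j)$ replaced by $V_j$ truncated to $[-K,K]$. Define $\tilde{\bm Z}$ in the same way with $\tilde V_j(X_j)$. The truncation has mean squared error $O(1/n)$. By Lemma \ref{l1}, $\bar W_j\le2K$ and \eqref{sizes},
\[
E'\|\bm Z-\bm Z^0\|^2+E'\|\tilde{\bm Z}-\bm Z^0\|^2
=O_P\{L^2K^4(p/n_0+\sqrt p\,\|\bm\mu\|)\}=o_P(\sqrt p).
\]
The conditional covariance matrix of $\tilde{\bm Z}$ has the eigenvalues of $A(\bar w)$. By Lemma \ref{l3} and \eqref{tri}, the conditional covariance matrix $\Sigma$ of $\bm Z^0$ satisfies
\[
s=\|\Sigma\|_F\le\sqrt p+o_P(\sqrt p),\qquad \|\Sigma\|=o_P(\sqrt p).
\]
The truncation changes the covariance in \eqref{sign} by $O(L/n)$. So the $j$th diagonal block of $\Sigma$ has norm at least $\bar W_j/4$, and $\sum_j\bar W_j^2\le16s^2$. By Lemma \ref{l3}, $s\ge c\sqrt p$ with probability tending to one. Finally, $\|\bm Z\|^2+\|\bm Z^0\|^2\le4L^2K^3p=o(N\sqrt p)$. Thus the conditions of Lemma \ref{l4} hold in probability for the conditional law, and we may apply it along almost surely convergent subsequences.

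By symmetry, $E'h(\hat V_j(\eps_j))=0$. Lemma \ref{l2} therefore gives
\[
\|E'\bm Z\|^2\ge(1-o_P(1))\sum_ja_j\mu_j^2,\qquad a_j=\bar W_j/c_j^2 .
\]
Step 2 uses only ordinary ranks, which do not depend on $\bm\mu$. So the $a_j$ are independent of $\bm\mu$. Given the $a_j$, Assumption \ref{as3} shows that $\sum_ja_j\mu_j^2$ has mean $\|\bm\theta\|^2p^{-1}\sum_ja_j$ and variance at most
$(p-1)^{-1}\sum_ja_j^2\sum_j\theta_j^4=o_P(\|\bm\theta\|^4)$. By Lemma \ref{l3},
\[
\frac{N\|E'\bm Z\|^2}{\sqrt2\,s}\ge\frac{n\|\bm\mu\|^2}{\sqrt2\,s_*}-o_P(1),
\]
which proves (ii).

In (iii), neither $w^t$ nor $w^*$ depends on $j$. Averaging $\ell^t$ over $j$ leaves every weighted sum of $\ell^t$ in the proof of Lemma \ref{l3} unchanged, and it does not increase $e_t$. So that lemma holds for the pooled test. Now $a_j$ does not depend on $j$, and the random permutation is not needed. \qed

\subsection*{Appendix B: Proof of Theorem \ref{th2}}

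Suppose that each $H_j$ is within $\delta$ of some $h_j\in\mathcal D$ in $L^r(\Lambda)$. The vector with entries $\eps_j-c_jh_j(V_j)$ then has a covariance matrix of Frobenius norm at most $C\kappa_r\delta^2\sqrt p$. If $\kappa_r\delta^2K\to0$, then \eqref{tri} and $\tr\mathbf R^4=O(p)$ give
\[
\|\mathbf\Sigma_*\|_F=(1+o(1))\|\mathbf R\|_F=O(\sqrt p),\qquad \|\mathbf\Sigma_*\|=o(\sqrt p/\log p).
\]
By Theorem \ref{th1}, it remains to find such a set $\mathcal D$ that satisfies Assumption \ref{as2}.

(i) A log-concave density with unit variance satisfies $f_j\ge c\min(F_j,1-F_j)$ for an absolute constant $c$ (Bobkov, 1999). So $H_j'=F_j(1-F_j)/(c_jf_j)$ is bounded by an absolute constant, and $H_j$ is a score. Let $\mathcal D$ consist of the shapes of the listed densities. Then $\delta=0$, and $L$ and $d$ are constants.

(ii) Take $r=2$ and $\delta=p^{-1/4}/K$. On a unit interval, the increments of functions with the stated smoothness have a $\delta$-net in the supremum norm of logarithmic size at most $C\delta^{-1/k}$ (Kolmogorov and Tikhomirov, 1961). Apply this on the unit intervals that cover $[-2K,2K]$. This splits the possible shapes into at most $\exp(CK\delta^{-1/k})$ groups. Two shapes in a group differ by at most $C\delta(1+|v|)$ on $[-2K,2K]$ and by at most $M|v|$ elsewhere. Hence they are within $C\delta$ in $L^2(\Lambda)$. Let $\mathcal D$ contain one shape from each group; each of these is a score. Then $\kappa_2\delta^2K\le1/K$. Assumption \ref{as2} holds because $p^{1/2+1/(4k)}K^{12}=O(n)$.

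(iii) Let $H$ be one of the shapes. Then $E|H(V)|^{r'}\le C$, and by monotonicity $|H(v)|\le Ce^{|v|/r'}$. Let $b=\lceil n^{\gamma/25}\rceil$ and $a=\lceil\log b\rceil$. Divide $[-a,a]$ into cells of length $1/b$. Let $\tilde h$ be continuous and piecewise linear with $\tilde h(0)=0$ and slope one outside $[-a,a]$. On each cell, let its slope be $b$ times the increment of $H$, rounded up to a positive multiple of $1/b$. Put $h=(1+b^{-1/2})\tilde h$. It is odd when $H$ is odd.

Since $\log\lambda$ is $1$-Lipschitz, Jensen's inequality gives $E\{\log H'(V)\mid V\in I\}\le\log\tilde h'|_I+1/b$ on each cell $I$. The same argument on unit intervals, with the growth bound on $H$, gives $E\{\log H'(V);|V|>a\}\le Ca/b$. As $E\log H'(V)=0$, we get
\[
E\log h'(V)\ge\log(1+b^{-1/2})-Ca/b\ge0 .
\]
So $h$ is a score.

On a cell, $|\tilde h-H|$ is at most the increment of $H$ plus $a/b$, and the increments sum to at most $Cb^{1/r'}$. Outside $[-a,a]$ we have $|\tilde h(v)|\le|H(v)|+1+|v|$, and H\"older's inequality applies. Together these give $E|\tilde h(V)-H(V)|^r\le Cb^{r/r'-1}$. Hence we can take $\delta=Cb^{-(1/r-1/r')}$.

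Let $\mathcal D$ be the set of all scores obtained in this way. Their slopes are at most $Cb^2$, and there are $2ab$ cells with at most $Cb^3$ possible slopes each. So $L^4\log(2d)\le Cb^{10}\le Cn^{2\gamma/5}$, and Assumption \ref{as2} holds. Finally, with $c$ as in the theorem, $\kappa_r\delta^2K\le Cn^{-c}K\to0$. \qed

\subsection*{Appendix C: Proof of Theorem \ref{th3}}

The notation of this appendix is independent of Appendix A. We write $\Delta=\Delta_n$. Note that $n\theta^2=\sqrt2\Delta/\sqrt p\to0$.

\subsubsection*{Proof of Theorem \ref{th3} (i)}

By Hall (1984), a degenerate U-statistic with kernel $k$ is asymptotically normal if
\[
E\big[E\{k(\bm\eps_1,\bm\eps_3)k(\bm\eps_2,\bm\eps_3)\mid\bm\eps_1,\bm\eps_2\}^2\big]+n^{-1}Ek^4=o\{(Ek^2)^2\}.
\]
For $k=\bm\eps_1^\top\bm\eps_2$ the left side is at most $p+4p^2/n$, and $Ek^2=p$. A shift adds $n(n-1)\|\bm\mu\|^2$ and a centered term of variance at most $4n^3\|\bm\mu\|^2$. That term is $o_P(n^2\|\bm\mu\|^2+n\sqrt p)$, and (i) follows.

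\subsubsection*{Proof of Theorem \ref{th3} (ii)}

We construct a random $F$ whose coordinates are dependent through latent Gaussian vectors. We then show that, for the ranks, a shift has almost the same effect as an undetectable change in the Gram matrices of these vectors.

\medskip\noindent\emph{Step 1: an algebraic identity.} Let $F^{(t)}$ be the distribution function of $f^{(t)}$. Let $u_t=2F^{(t)}-1$, let $q_t$ be its inverse, and let $s_t=-(\log f^{(t)})'\circ q_t$. Inner products and norms of functions on $(-1,1)^k$ refer to the uniform distribution.

The three densities are distinct and have unit variance, so no two of the odd functions $q_t$ are proportional. We can therefore choose a finite dimensional space $\mathcal V$, spanned by $s_1,s_2,s_3$ and some smooth odd functions with compact support in $(-1,1)$, in which the sets $\mathcal V_t=\{g\in\mathcal V:\langle g,q_t\rangle=0\}$ are three distinct hyperplanes.

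A quadratic form that vanishes on three distinct hyperplanes is divisible by three nonproportional linear forms, so it is zero. By duality, the tensors $g\otimes g$ with $g\in\mathcal V_1\cup\mathcal V_2\cup\mathcal V_3$ span all symmetric tensors on $\mathcal V$. Hence
\begin{equation}\label{alg}
\frac13\sum_{t=1}^3s_t\otimes s_t=\sum_{t=1}^3\sum_{k=1}^{k_0}a_{tk}\,g_{tk}\otimes g_{tk},
\qquad g_{tk}\in\mathcal V_t,\quad |g_{tk}|\le\tfrac12,
\end{equation}
for some integer $k_0$ and real numbers $a_{tk}$. Put $g_{t0}=0$ and $a_{t0}=0$. We call $l=(t,k)$ a label. Give it probability $\rho_l=1/6$ if $k=0$ and $\rho_l=1/(6k_0)$ otherwise. None of these objects depends on $n$.

For $g\in\mathcal V$, the function $g\circ u_t$ and its first two derivatives are bounded and continuous. This is clear for the compactly supported functions. For $s_{t'}$ we have $s_{t'}\circ u_t=t'b_{t'}\tanh(b_{t'}\chi)$, where $\chi=q_{t'}\circ u_t$. Here $\chi'=f^{(t)}/f^{(t')}(\chi)$ is bounded, because each $f^{(t)}$ is within constant factors of $\min(F^{(t)},1-F^{(t)})$. Differentiating once more shows that $\chi''$ is bounded.

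\medskip\noindent\emph{Step 2: the prior.} By \eqref{range}, we can choose $\omega\to\infty$ so slowly that $\omega n^2\Delta^4/p\to0$ and $\omega\Delta^2/\bar\kappa_n^2\to0$. Let $m=\lfloor p/(\omega\Delta^2)\rfloor$. Then
\begin{equation}\label{msize}
m(n\theta^2)^2\to0,\qquad \Delta^2\Big(\frac1n+n\theta^2+\frac{n^2}{m}\Big)\to0 .
\end{equation}
For each coordinate $j$, draw independently a label $l_j=(t_j,k_j)$, a vector $\bm v_j\sim N(0,\mathbf I_m/m)$ and a random sign $\sigma_j$. Under the alternative, $\mu_j=\sigma_j\theta$.

The labels and the $\bm v_j$ define $F$ as follows. An observation has independent latent vectors $\bm w^l\sim N(0,\mathbf I_m)$, one for each label. Given these, its errors are independent, and $\eps_j$ has density
\[
f^{(t_j)}(x)\{1+z_j\,g_{l_j}(u_{t_j}(x))\},\qquad z_j=\sgn(\bm v_j^\top\bm w^{l_j}).
\]
This law is symmetric and has marginals $f^{(t_j)}$. Since $g_{l_j}\in\mathcal V_{t_j}$, the conditional mean of $\eps_j$ is zero. Since $g_{l_j}$ is odd, its conditional even moments are those of $f^{(t_j)}$. Hence $\mathbf R=\mathbf I_p$ and $E(\bm\eps_1^\top\bm\eps_2)^4\le3p^2+Cp\le4p^2$.

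For odd $e_j$ of norm at most one and $j\ne j'$, the absolute covariance of $e_j(V_j)$ and $e_{j'}(V_{j'})$ is at most $|Ez_jz_{j'}|$. This is at most the absolute cosine of the angle between $\bm v_j$ and $\bm v_{j'}$, whose square has mean $1/m$. So $E\kappa_2^2\le1+p/m=o(\bar\kappa_n^2)$. Thus $F\in\mathcal P(\bar\kappa_n)$ with prior probability tending to one.

The array $U_{ij}=u_{t_j}(X_{ij})$ has the same signed ranks as the data. It is therefore enough to show that its two mixture laws, under the null and under the alternative, have total variation distance $o(1)$.

Let $G^l=(\bm w_i^{l\top}\bm w_k^l/m)_{i,k\le n}$ be the latent Gram matrices of the sample, and write $G=(G^l)_l$. Given $G$, the $p$ columns of $(U_{ij})$ are independent and identically distributed. To write their density, define $\mathcal A_{l,\vartheta}:\mathbb C^2\to L^2(-1,1)$, for $l=(t,k)$, by
\[
\mathcal A_{l,\vartheta}(y_0,y_1)(u)=\frac{f^{(t)}(x-\vartheta)}{f^{(t)}(x)}\{y_0+y_1g_l(u_t(x-\vartheta))\},\qquad x=q_t(u).
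\]
For a covariance matrix $\Sigma$, let $\bm M(\Sigma)=E\bigotimes_{i\le n}(1,\sgn\xi_i)$, where $\bm\xi\sim N(0,\Sigma)$. The column density is
\[
P(G,\theta)=\sum_l\rho_l\,\tfrac12\big(\mathcal A_{l,\theta}^{\otimes n}+\mathcal A_{l,-\theta}^{\otimes n}\big)\bm M(G^l)
\]
under the alternative, and $P(G,0)$ under the null. We index the standard basis $\bm e_S$ of $(\mathbb C^2)^{\otimes n}$ by subsets $S$ of $\{1,\dots,n\}$, so that $\bm M(\mathbf I)=\bm e_\emptyset$. Put $\epsilon=\max_l\|G^l-\mathbf I\|_F$. Then $E\epsilon^2\le Cn^2/m\to0$, and we work on the event $\epsilon\le1/8$.

\medskip\noindent\emph{Step 3: smoothness of $\bm M$.} We claim that, for symmetric $E,E'$ of Frobenius norm at most $1/4$,
\begin{equation}\label{smooth}
\Big\|\bm M(\mathbf I+E')-\bm M(\mathbf I+E)-\frac2\pi\sum_{i<k}(E'-E)_{ik}\bm e_{\{i,k\}}\Big\|
\le C\|E'-E\|_F(\|E\|_F+\|E'\|_F),
\end{equation}
with $C$ independent of $n$. Let $\psi_E$ be the density of $N(0,\mathbf I+E)$ relative to $N(0,\mathbf I)$. Its explicit formula extends to a holomorphic map from the complex symmetric matrices with $\|E\|_F<1/2$ into $L^2(N(0,\mathbf I))$. A Gaussian integral gives $\|\psi_E\|^2=\det(\mathbf I-E\bar E)^{-1/2}\le2$. By Cauchy's estimates, the second derivative of this map is bounded by an absolute constant on $\|E\|_F\le1/4$. Its derivative at zero in direction $E$ is $(\bm x^\top E\bm x-\tr E)/2$.

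Now $\bm M(\mathbf I+E)$ is the vector of coefficients of $\psi_E$ in the orthonormal system $\prod_{i\in S}\sgn x_i$. The derivative at zero has coefficient $(2/\pi)E_{ik}$ at $S=\{i,k\}$, and coefficient zero at all sets of other sizes. Taylor's formula and Bessel's inequality give \eqref{smooth}. In particular, $\|\bm M(G^l)-\bm e_\emptyset\|\le C\epsilon$.

\medskip\noindent\emph{Step 4: the effect of the shift.} Let
$\mathcal B_l=\frac12(\mathcal A_{l,\theta}^{\otimes n}+\mathcal A_{l,-\theta}^{\otimes n})-\mathcal A_{l,0}^{\otimes n}$.
We first show that
\begin{equation}\label{opB}
\|\mathcal B_l\|\le Cn\theta^2 .
\end{equation}
Drop the index $l$. By Step 1, $\vartheta\mapsto\mathcal A_\vartheta$ is twice continuously differentiable. For $|\vartheta|\le\theta\le n^{-1/2}$ and complex $|z|\le n^{-1/2}$, put
$\mathcal A(z)=\mathcal A_\vartheta+z\mathcal A_\vartheta'+z^2\mathcal A_\vartheta''/2$.
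The function $\mathcal A_\vartheta(y_0,y_1)$ has mean $y_0$ for every $\vartheta$. So $\mathcal A(z)(y_0,y_1)$ also has mean $y_0$, and its centered part has norm at most
\[
Cn^{-1/2}|y_0|+(\tfrac12+Cn^{-1/2})|y_1| .
\]
It follows that $\|\mathcal A(z)\|^2\le1+C/n$, and hence $\|\mathcal A(z)^{\otimes n}\|\le C$. The second derivative of the polynomial $\mathcal A(z)^{\otimes n}$ at $z=0$ equals $\partial_\vartheta^2\mathcal A_\vartheta^{\otimes n}$. By Cauchy's estimate its norm is at most $Cn$, which proves \eqref{opB}.

Next, $\mathcal B_l\bm e_\emptyset=\frac12\sum_\pm\prod_i\{1+r_\pm(u_i)\}-1$, where $r_\pm$ has mean zero and $r_\pm=\pm\theta s_t+O(\theta^2)$ in $L^2$. Expand the products. Terms that involve different sets of indices are orthogonal. The terms with one index have total norm $O(\sqrt n\,\theta^2)$. Those with two indices sum to $\theta^2\sum_{i<k}s_t(u_i)s_t(u_k)+O(n\theta^3)$. The remaining terms have total norm $O\{(n\theta^2)^{3/2}\}$. Define
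\[
\Psi(\bm u)=\theta^2\sum_{i<k}\frac13\sum_{t=1}^3s_t(u_i)s_t(u_k).
\]
By \eqref{opB} and Step 3,
\begin{equation}\label{shift}
\|P(G,\theta)-P(G,0)-\Psi\|\le Cn\theta^2\{n^{-1/2}+(n\theta^2)^{1/2}+\epsilon\}.
\end{equation}

\medskip\noindent\emph{Step 5: the same effect under the null.} Let $\beta_l=\pi a_l/(2\rho_l)$, and define
\[
S_l=(\mathbf I+\beta_l\theta^2\bm1\bm1^\top)^{1/2},\qquad \tilde G^l=S_lG^lS_l .
\]
Since $\|S_l-\mathbf I\|\le Cn\theta^2$, we have $\|\tilde G^l-G^l-\beta_l\theta^2\bm1\bm1^\top\|_F\le Cn\theta^2\epsilon$. Also $\|\mathcal A_{l,0}\|\le1$ and $\mathcal A_{l,0}^{\otimes n}\bm e_{\{i,k\}}=g_l(u_i)g_l(u_k)$. So \eqref{smooth} and \eqref{alg} give
\begin{equation}\label{mimic}
\|P(\tilde G,0)-P(G,0)-\Psi\|\le Cn\theta^2(\epsilon+n\theta^2).
\end{equation}
The labels with $k=0$ have total probability $1/2$, so $P(\tilde G,0)\ge1/2$. Since $p(n\theta^2)^2=2\Delta^2$, it follows from \eqref{shift}, \eqref{mimic} and \eqref{msize} that
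\[
p\,\chi^2\{P(G,\theta),P(\tilde G,0)\}\le C\Delta^2(1/n+n\theta^2+\epsilon^2)=o_P(1).
\]
Therefore the mixtures $E\,P(G,\theta)^{\otimes p}$ and $E\,P(\tilde G,0)^{\otimes p}$ are at total variation distance $o(1)$. The first of them is the alternative mixture.

It remains to compare the laws of $\tilde G$ and $G$. The matrix $G^l$ is the sample second moment matrix of $m$ independent $N(0,\mathbf I_n)$ vectors. The matrix $\tilde G^l$ is that of $m$ independent $N(0,S_l^2)$ vectors. The Kullback--Leibler divergence between their laws is at most
\[
\frac m2\{\beta_ln\theta^2-\log(1+\beta_ln\theta^2)\}\le Cm(n\theta^2)^2\to0 .
\]
There are finitely many labels, and their matrices are independent. So $E\,P(\tilde G,0)^{\otimes p}$ is at distance $o(1)$ from the null mixture $E\,P(G,0)^{\otimes p}$.

Thus the prior average of the power of any rank test exceeds the prior average of its size by at most $o(1)$. Since $F\in\mathcal P(\bar\kappa_n)$ with prior probability tending to one, (ii) follows. \qed

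\subsection*{Appendix D: Proof of Theorem \ref{th4}}

(i) Under $H_0$, exchanging $\bm X_i$ and $\bm Y_i$ changes the sign of $\bm Z_i$ and preserves the joint law. This gives the level.

For the power we may take $\bm\mu_1=0$. Lemma \ref{l3} does not use symmetry. The count in $\tilde U_j(Y_j)$ has success probability within $M|\mu_j|$ of $F_j(\eps_j')$, so the second bound of Lemma \ref{l1} holds for $\tilde V_j(Y_j)$. Lemma \ref{l2} holds for $\tilde V_j$ and the shift $-\mu_j$, because its proof used symmetry only to pass from $\tilde U_j$ to $\hat U_j$.

Let $\bm Z^0$ be the difference of the two truncated score vectors, divided by $\sqrt2$. It is symmetric, and its covariance matrix is that of a single truncated score vector. The proof of Theorem \ref{th1} now applies, with $\|E'\bm Z\|^2\ge\frac12(1-o_P(1))\sum_ja_j\mu_j^2$. Appendix B involves only covariances and does not need symmetry.

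(ii) Take $F$ symmetric and $\bm\mu_1=-\bm\mu_2=\bm\mu/2$. Then $\bm X_1,\dots,\bm X_n,-\bm Y_1,\dots,-\bm Y_n$ is a single sample of size $2n$ with location $\bm\mu/2$. Its signed ranks determine the pooled ranks of the two samples. Since $2n\|\bm\mu/2\|^2=n\|\bm\mu\|^2/2$, Theorem \ref{th3}(ii) applied to this sample gives the result. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statistica Sinica} 6, 311--329.
\item Bickel, P. J. (1965). On some asymptotically nonparametric competitors of Hotelling's $T^2$. \emph{Ann. Math. Statist.} 36, 160--173.
\item Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27, 1903--1921.
\item Cai, T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. \emph{J. R. Stat. Soc. B} 76, 349--372.
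\item Chakraborty, A. and Chaudhuri, P. (2017). Tests for high-dimensional data based on means, spatial signs and spatial ranks. \emph{Ann. Statist.} 45, 771--799.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.
\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.
\item Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.
\item Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.
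\item Feng, L., Jiang, T., Li, X. and Liu, B. (2022). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. arXiv:2205.01638.
\item Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. \emph{Ann. Math. Statist.} 39, 2128--2130.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.
\item Hallin, M. and Paindaveine, D. (2002). Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. \emph{Ann. Statist.} 30, 1103--1133.
\item Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
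\item Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.} 132, 1--63.
\item Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\epsilon$-entropy and $\epsilon$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl. Ser. 2} 17, 277--364.
\item Ouyang, Y., Liu, J., Tong, T. and Xu, W. (2022). A rank-based high-dimensional test for equality of mean vectors. \emph{Comput. Statist. Data Anal.} 173, 107495.
\item Srivastava, M. S. and Du, M. (2008). A test for the mean vector with fewer observations than the dimension. \emph{J. Multivariate Anal.} 99, 386--402.
\item Stoepker, I. V., Castro, R. M. and Arias-Castro, E. (2023). Sparse anomaly detection across referentials: a rank-based higher criticism approach. arXiv:2312.04924.
\item Wang, L., Peng, B. and Li, R. (2015). A high-dimensional nonparametric multivariate test for mean vector. \emph{J. Amer. Statist. Assoc.} 110, 1658--1669.
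\item Wang, R. and Xu, X. (2019). A feasible high dimensional randomization test for the mean vector. \emph{J. Statist. Plann. Inference} 199, 160--178.
\item Zhang, Y. and Feng, L. (2024). Adaptive rank-based tests for high dimensional mean problems. arXiv:2401.00255.
\end{list}

\end{document}
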